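\documentclass[onecolumn]{autart}
\usepackage{times}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsfonts,mathrsfs,enumerate}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{On the Necessity of the Maximum Principle for ISS of Parabolic Systems with Uncertain Variable Coefficients and Dirichlet Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves a converse to the maximum principle-based approach to input-to-state stability (ISS). We consider parabolic systems in divergence form on a smooth bounded domain of any dimension, with Dirichlet boundary disturbances and a monotone nonlinearity of restricted growth. The diffusion tensor varies in space and time, with no bound on its derivatives, in a compact convex set of uniformly elliptic tensors. This set is assumed either to contain two distinct proportional elements or to consist of symmetric diffusion matrices. We show that the system is ISS in $L^2$-norm for every such smooth coefficient if and only if its principal part obeys a maximum principle, and if and only if one constant change of unknowns splits the principal part into scalar operators. Otherwise, a disturbance tending to zero produces an unbounded state, for a smooth coefficient that converges uniformly to a constant. For linear systems with continuous time-independent coefficients in dimension at least two, the corresponding criterion is the maximum principle for steady states.
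\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Boundary disturbances are a central difficulty in the ISS theory of partial differential equations (PDEs), see the survey \cite{MP}. For parabolic PDEs the hardest case is that of Dirichlet disturbances, because the energy identity then contains a boundary flux that the energy does not control. The available tools include:
\begin{enumerate}[(i)]
\item admissibility and spectral methods for time-invariant operators \cite{JSZ,KK}, for which ISS has recently been shown to imply integral ISS \cite{APS} and the existence of a coercive Lyapunov function \cite{BM} in the linear case;
\item comparison of solutions \cite{MKK};
\item De~Giorgi iteration \cite{ZZ19,ZZD};
\item maximum estimates combined with a splitting of the solution \cite{ZZ20a,ZZ20b};
\item generalized Lyapunov functionals built from Stampacchia truncations \cite{ZZ26}.
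\end{enumerate}
The tools in (ii)--(v) are all forms of the maximum principle. They yield very robust estimates. In particular, the Dirichlet estimate of Zheng and Zhu \cite{ZZ20b} for nonlinear scalar equations in higher dimensions does not depend on how fast the diffusion coefficient $a(x,t)$ varies. On the other hand, the maximum principle is lost in most systems that are coupled through their second order terms, such as cross-diffusion, complex Ginzburg--Landau and Lam\'e systems. These systems satisfy the same energy inequality as a scalar equation. It is therefore natural to look for another method that gives them equally robust ISS estimates.

The aim of this paper is to show that no such method exists. Let the coefficient take arbitrary values in a compact convex set $\bA$ of uniformly elliptic tensors. Suppose that $\bA$ allows some variation of a scalar factor, or that it consists of symmetric diffusion matrices, and that the nonlinearity is monotone and of restricted growth. We prove that \emph{ISS for every smooth $\bA$-valued coefficient forces an exact maximum principle}, and we determine all such sets $\bA$ for which this happens. The ISS gain is allowed to be nonlinear and to depend on the coefficient. We also solve the same problem for linear time-invariant systems with continuous coefficients in dimension $n\geq2$. There the criterion is weaker, but it still fails for some self-adjoint systems.

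The closest earlier results are of two kinds. First, algebraic criteria for maximum principles and invariant convex sets are given in \cite{CCS,KM94,KM14,W}. Their necessity parts start from exact invariance, that is, from a pointwise bound with constant one. We start from an $L^2$ bound with an arbitrary gain and have to construct the invariant set. Second, scalar equations with singular harmonic or parabolic measure are built in \cite{CFK,FK,MM}. We borrow from this work the idea of letting the coefficient oscillate on ever finer scales near the boundary, which leads to Riesz products. In the scalar case these products are positive and have mass one, so ISS is not affected. Here they are matrix valued, and the question is when their mass stays bounded. The phenomenon differs from the interior singularities of equations with complex coefficients \cite{AEK}, which have finite energy. For positive results on parabolic systems whose coefficients do not depend on the transversal variable, see \cite{AEN}.

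The proof has three steps. In the first step, we show that a thin oscillating layer in the coefficient converts an input $c\cos\theta$ with a fast phase $\theta$ into a slow input $Rc$. The matrix $R$ is a boundary layer tail in the sense of homogenization theory \cite{GM}. In the second step, we nest many layers and deduce from ISS that products of the matrices $I\pm R$ with random signs are bounded in mean. A construction in the spirit of \cite{RS} then gives an invariant norm, and the extreme points of its unit ball are common eigenvectors of all the $R$ (compare the criterion for matrix-valued integral transforms in \cite{KM14}). In the third step, we recover the coefficients from the $R$ and combine the information coming from different normal directions.

Section~\ref{sec:main} states the problem and the results. The boundary layers are studied in Section~\ref{sec:layers}, and the ISS criteria are proved in Section~\ref{sec:criteria}. Section~\ref{sec:examples} contains three examples, and Section~\ref{sec:conclusion} concludes the paper.

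\emph{\textbf{Notations:}} $\RR_+=(0,\infty)$ and $\RR_{\geq0}=[0,\infty)$. The classes $\mathcal K$ and $\mathcal{KL}$ of comparison functions are the usual ones \cite{MP}.

$\Omega\subset\RR^n$ $(n\geq1)$ is a bounded domain with $C^\infty$ boundary, $Q_T=\Omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. We write $\delta(x)$ for the distance to $\partial\Omega$ and $\nu(y)$ for the \emph{inner} unit normal at $y\in\partial\Omega$. Near $\partial\Omega$ the function $\delta$ is smooth, and $\nabla\delta(x)=\nu(y)$ at the nearest boundary point $y$. The norm of $L^2(\Omega)$ is $\|\cdot\|$.

A tensor is a family $A=(A^{\alpha\beta})_{1\leq\alpha,\beta\leq n}$ of real $m\times m$ matrices. It acts on $F\in(\RR^m)^n$ by $(AF)_\alpha=\sum_\beta A^{\alpha\beta}F_\beta$, with operator norm $|A|$ and transpose $A^\top$. For $\xi,\eta\in\RR^n$ we put $A(\xi,\eta)=\sum\xi_\alpha\eta_\beta A^{\alpha\beta}$. A tensor is \emph{isotropic} if $A(\xi,\eta)$ equals $\xi\cdot\eta$ times a fixed matrix, called the diffusion matrix and also denoted by $A$. Finally, $[X,Y]=XY-YX$.

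\section{Problem Setting and Main Results}\label{sec:main}
We study the following system for an $\RR^m$-valued function $u$:
\begin{subequations}\label{sys}
\begin{align}
u_t-\dv(a(x,t)\nabla u)+h(x,t,u)&=f\quad\text{in }\Omega\times\RR_+,\\
u&=d\quad\text{on }\partial\Omega\times\RR_+,\\
u(\cdot,0)&=\phi\quad\text{in }\Omega.
\end{align}
\end{subequations}
Here $\phi\in L^2(\Omega)$, the in-domain disturbance $f$ belongs to $L^\infty_{\rm loc}(\RR_{\geq0};L^2(\Omega))$, and the boundary disturbance $d$ belongs to $C^\infty(\partial\Omega\times\RR_{\geq0})$. The coefficient $a$ takes its values in a set $\bA$ of tensors. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $\bA$ is nonempty, compact and convex, and there is $\lambda>0$ with $AF\cdot F\geq\lambda|F|^2$ for all $A\in\bA$ and all $F$.
\item[(A2)] Either (a) $\bA$ contains two distinct proportional tensors, or (b) all tensors in $\bA$ are isotropic with symmetric diffusion matrices.
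\item[(A3)] $h$ is continuous and, with $p=\min\{2,1+2/n\}$, satisfies for all arguments
\begin{align*}
(h(x,t,u)-h(x,t,v))\cdot(u-v)\geq0,\qquad |h(x,t,u)|\leq C(|u|+|u|^p).
\end{align*}
\end{enumerate}
Condition (A2a) holds as soon as the size of the diffusivity is uncertain, as in the class $\underline a\leq a\leq\overline a$ of \cite{ZZ20b}.

For every measurable $\bA$-valued $a$, the Galerkin method \cite{Lions} gives a weak solution $u\in C([0,T];L^2)\cap L^2(0,T;H^1)$ for all $T>0$, and it is unique by monotonicity. This space embeds in $L^{2+4/n}(Q_T)$, so $h(u):=h(\cdot,\cdot,u)\in L^2(Q_T)$. We denote by $\lambda_1$ the product of $\lambda$ and the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$. When $d=f=0$, we always have $\|u(\cdot,T)\|\leq\ee^{-\lambda_1T}\|\phi\|$.

\begin{definition}
For a given coefficient $a$, system \eqref{sys} is ISS in $L^2$-norm if there are $\beta\in\mathcal{KL}$ and $\gamma_0,\gamma_1\in\mathcal K$ such that, for all $\phi,d,f$ and $T>0$,
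\begin{align}\label{iss}
\|u(\cdot,T)\|\leq\beta(\|\phi\|,T)+\gamma_0\big(\|d\|_{L^\infty(\Sigma_T)}\big)+\gamma_1\big(\|f\|_{L^\infty(0,T;L^2)}\big).
\end{align}
\end{definition}

\begin{definition}
The set $\bA$ is \emph{statically decoupled} if there are invertible real matrices $S_1,S$ such that $S_1A^{\alpha\beta}S^{-1}$ is diagonal for all $A\in\bA$ and all $\alpha,\beta$. It is \emph{decoupled} if one can take $S_1=S$.
\end{definition}

Our principal result is the following.

\begin{theorem}\label{th:main}
Under (A1)--(A3), the following statements are equivalent.
\begin{enumerate}[(i)]
\item For each $a\in C^\infty(\overline\Omega\times\RR_{\geq0};\bA)$, system \eqref{sys} is ISS in $L^2$-norm, with $\beta,\gamma_0,\gamma_1$ that may depend on $a$.
\item There is a constant $C$ such that \eqref{iss} holds for all measurable $\bA$-valued $a$ with $\beta(r,T)=\ee^{-\lambda_1T}r$, $\gamma_0(r)=C(r+r^p)$ and $\gamma_1(r)=r/\lambda_1$.
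\item (Maximum principle.) There is a norm $|\cdot|_*$ on $\RR^m$ such that, for all measurable $\bA$-valued $a$, the solutions of \eqref{sys} with $h=f=0$ satisfy
\begin{align*}
\operatorname*{ess\,sup}_{Q_T}|u|_*\leq\max\Big\{\operatorname*{ess\,sup}_\Omega|\phi|_*,\ \sup_{\Sigma_T}|d|_*\Big\}.
\end{align*}
\item $\bA$ is decoupled.
\end{enumerate}
\end{theorem}

When the criterion fails, small disturbances, nearly constant coefficients and short time intervals do not help.

\begin{theorem}\label{th:fail}
Assume (A1)--(A3) and that $\bA$ is not decoupled. Let $A_\infty\in\bA$, $r>0$ and $T_*\in(0,\infty]$. Then there are $a\in C^\infty(\overline\Omega\times[0,T_*);\bA)$ and $d\in C^\infty(\partial\Omega\times[0,T_*))$ such that
\begin{align*}
|a-A_\infty|\leq r,\quad |d|\leq r,\qquad a(\cdot,t)\to A_\infty\ \text{ and }\ d(\cdot,t)\to0\ \text{ uniformly as }t\to T_*,
\end{align*}
while the solution of \eqref{sys} with $\phi=f=0$ satisfies $\limsup_{t\to T_*}\|u(\cdot,t)\|=\infty$.
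\end{theorem}

For time-invariant systems, the deciding property is the elliptic maximum principle.

\begin{theorem}\label{th:lti}
Assume (A1), (A2), $n\geq2$ and $h=0$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item For each time-independent $a\in C(\overline\Omega;\bA)$, system \eqref{sys} is ISS in $L^2$-norm.
\item There is a constant $C$ such that \eqref{iss} holds for all measurable $a:\Omega\to\bA$ with $\beta(r,T)=\ee^{-\lambda_1T}r$, $\gamma_0(r)=Cr$ and $\gamma_1(r)=r/\lambda_1$.
\item There is a norm $|\cdot|_*$ on $\RR^m$ such that, for all measurable $a:\Omega\to\bA$, every $H^1$ solution of $\dv(a\nabla v)=0$ with smooth boundary values satisfies $\operatorname*{ess\,sup}_\Omega|v|_*\leq\max_{\partial\Omega}|v|_*$.
\item $\bA$ is statically decoupled.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item The new content of Theorems~\ref{th:main} and \ref{th:lti} is the implication (i)$\Rightarrow$(iv). The implication (iii)$\Rightarrow$(ii) in Theorem~\ref{th:main} is the splitting argument of \cite{ZZ20b}.
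\item No bound is imposed on the derivatives of $a$, and our construction uses this freedom. For a set that is not decoupled, we do not exclude ISS for coefficients with bounded derivatives. We show that its gain cannot be independent of the bounds.
\item Assumption (A2) cannot be omitted. Let $\bA$ consist of one diffusion matrix with non-real eigenvalues, and let $h=0$. Then $\bA$ is not decoupled. However, the steady states are harmonic, so ISS follows from the proof of (iii)$\Rightarrow$(ii) in Theorem~\ref{th:lti}, which does not use (A2).
\item The nonlinear Dirichlet condition $\psi(u)=d$, where $\psi$ is a smooth diffeomorphism of $\RR^m$ with $\psi(0)=0$, reduces to \eqref{sys} with boundary value $\psi^{-1}(d)$. Only the form of $\gamma_0$ changes.
\end{enumerate}
\end{remark}

\section{Boundary Layer Estimates for Parabolic Systems}\label{sec:layers}
In this section we fix $A\in\bA$ and $\tau\in\{0,1\}$. The value $\tau=1$ produces time-dependent coefficients, and $\tau=0$ produces time-independent ones. A pair $(\nu,k)$, with $\nu$ a unit vector and $k\in\RR^n$, is called \emph{admissible} if either $\tau=1$, or $\tau=0$ and $k\notin\RR\nu$.

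\subsection{Cell problem}
The fast variables are $\zeta\geq0$ and $\theta\in\RR/2\pi\mathbb Z$. For an admissible pair and $\ell\in\mathbb Z$, put
\begin{align*}
D=\nu\partial_\zeta+k\partial_\theta,\qquad D_\ell=\nu\partial_\zeta+\ii\ell k,\qquad \mathscr L_\ell Y=\ii\tau\ell Y-D_\ell\cdot(AD_\ell Y).
\end{align*}
These operators act on matrices column by column. With $k$ fixed, all estimates below are locally uniform in $\nu$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_+$ be the inner product and norm of $L^2(\RR_+)$. The quadratic form of $\mathscr L_\ell$ on $H^1(\RR_+;\mathbb C^m)$ is $q_\ell(Y)=\ii\tau\ell\|Y\|_+^2+\langle AD_\ell Y,D_\ell Y\rangle$. For $\ell\neq0$ it satisfies
\begin{align}\label{coercive}
\re q_\ell(Y)\geq\lambda\|D_\ell Y\|_+^2,\qquad |q_\ell(Y)|\geq c\big(\|D_\ell Y\|_+^2+\|Y\|_+^2\big),
\end{align}
with $c>0$ independent of $\ell$. For $\tau=1$ the second inequality follows from the first by taking the imaginary part of $q_\ell$. For $\tau=0$ it follows from $|D_\ell Y|\geq|k-(k\cdot\nu)\nu||Y|$.

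Since $\|Y'\|_+\leq\|D_\ell Y\|_++|\ell k|\|Y\|_+$, the Lax--Milgram lemma shows that $\mathscr L_\ell:H^1_0\to H^{-1}$ is invertible for $\ell\neq0$, and the norm of the inverse grows at most polynomially in $|\ell|$. Conjugation by $\ee^{\kappa\zeta}$, $0<\kappa\leq1$, changes $q_\ell(Y)$ by at most $C\kappa(\|D_\ell Y\|_+^2+\|Y\|_+^2)$. Moreover, $\mathscr L_\ell$ is a polynomial in $(\nu,\ell)$. Hence, for a small $\kappa>0$ independent of $\ell$:
\begin{enumerate}
\item[(P)] the operator $\ee^{\kappa\zeta}\mathscr L_\ell^{-1}\ee^{-\kappa\zeta}:H^{-1}\to H_0^1$ and each of its derivatives in $\nu$ are bounded by polynomials in $|\ell|$.
\end{enumerate}

\begin{lemma}\label{lem:Lambda}
The problem $\mathscr L_1U=0$, $U(0)=I$, has a unique $H^1$ solution. It has the form $U(\zeta)=\ee^{-\zeta\Lambda}$, where all eigenvalues of $\Lambda=\Lambda(\nu,k)$ have positive real part. The matrix $P=A(\nu,\nu)\Lambda-\ii A(\nu,k)$ is invertible, and
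\begin{align}\label{quadratic}
P\Lambda-\ii A(k,\nu)\Lambda-A(k,k)=\ii\tau I.
\end{align}
\end{lemma}
\begin{pf*}{Proof}
Existence and uniqueness follow by subtracting a compactly supported extension of the boundary value. By uniqueness and translation invariance, $U(\zeta+\zeta')=U(\zeta)U(\zeta')$. Thus $U$ is a decaying matrix exponential, and \eqref{quadratic} is the equation $\mathscr L_1U=0$ at $\zeta=0$. For $v\in\mathbb C^m$, integration by parts gives $Pv\cdot\overline v=q_1(Uv)$. By \eqref{coercive}, this vanishes only if $v=0$.
\end{pf*}

A \emph{layer} is given by $B\in\bA-A$, $k\in\RR^n$, $\rho\in C_c^\infty(\RR_+;[0,1])$, $\omega\in\{0,\pi/2\}$ and $s\in(0,1]$ with $s|B|\leq\lambda/2$. We associate with it
\begin{align*}
\chi(\zeta,\theta)=\tfrac12\rho(\zeta)\big(1+\cos(\theta+\omega)\big),\qquad b=A+s\chi B.
\end{align*}
By convexity, $b$ takes values in $\bA$. For any tensor $B$ we also put
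\begin{align}\label{XB}
X_B(\zeta)=A(\nu,\nu)^{-1}\big(B(\nu,\nu)\Lambda-\ii B(\nu,k)\big)\ee^{-\zeta\Lambda}.
\end{align}

\begin{lemma}\label{lem:cell}
For each layer there are smooth real $m\times m$ matrix functions $W(\nu;\zeta,\theta)$ and $R(\nu)$, defined when $(\nu,k)$ is admissible, such that
\begin{align}\label{cell}
\tau W_\theta=D\cdot(bDW),\qquad W|_{\zeta=0}=(\cos\theta)I.
\end{align}
The function $W-R$ and all its derivatives decay exponentially in $\zeta$, locally uniformly in $\nu$. With the other data fixed,
\begin{align}\label{firstorder}
\lim_{s\to0}\frac{R(\nu)}{s}=\frac14\re\Big(\ee^{-\ii\omega}\int_0^\infty\rho(\zeta)X_B(\zeta)\dd\zeta\Big).
\end{align}
\end{lemma}
\begin{pf*}{Proof}
Let $G=\sum G_\ell(\zeta)\ee^{\ii\ell\theta}$ be a trigonometric polynomial with $L^2$ coefficients supported in $\operatorname{supp}\rho$. Define $\mathscr SG=Y=\sum Y_\ell\ee^{\ii\ell\theta}$ by
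\begin{align*}
Y_\ell=\mathscr L_\ell^{-1}(D_\ell\cdot G_\ell)\quad(\ell\neq0),\qquad Y_0(\zeta)=-A(\nu,\nu)^{-1}\int_0^\zeta\nu\cdot G_0 .
\end{align*}
Then $\tau Y_\theta-D\cdot(ADY)=D\cdot G$ and $Y|_{\zeta=0}=0$. The function $Y$ is real if $G$ is real. By (A1) and \eqref{coercive}, $\|DY\|_{L^2}\leq\lambda^{-1}\|G\|_{L^2}$.

Set $W_0=\re(\ee^{\ii\theta}U)$ and $W_{j+1}=\mathscr S(\chi B\,DW_j)$. Then $W_j$ has degree at most $j+1$ in $\theta$, and $\|DW_j\|_{L^2}\leq C(|B|/\lambda)^j$. Beyond $\operatorname{supp}\rho$, the mean of $W_j$ in $\theta$ is a constant matrix $W_j^\infty$, and $W_0^\infty=0$. A derivative of order $N$ in $\nu$ acts on at most $N$ of the factors in this recursion. So, by (P), each fixed derivative in $(\nu,\theta)$ of $\ee^{\kappa\zeta}(W_j-W_j^\infty)$ has $H^1$ norm at most $(|B|/\lambda)^j$ times a polynomial in $j$. Since $s|B|\leq\lambda/2$, the series
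\begin{align*}
R=\sum_js^jW_j^\infty,\qquad W-R=\sum_js^j(W_j-W_j^\infty)
\end{align*}
converge with all derivatives in $(\nu,\theta)$, the second one in the weighted $H^1$ norm, and $W$ solves \eqref{cell}. As $b(\nu,\nu)$ is invertible, \eqref{cell} expresses $W_{\zeta\zeta}$ through derivatives of order at most one in $\zeta$. Induction and Sobolev embedding give smoothness and pointwise decay.

Finally, $R=sW_1^\infty+O(s^2)$, and $A(\nu,\nu)^{-1}\nu\cdot(B\,DW_0)=-\re(\ee^{\ii\theta}X_B)$. The mean of $\chi\re(\ee^{\ii\theta}X_B)$ in $\theta$ is $\frac14\rho\re(\ee^{-\ii\omega}X_B)$. This proves \eqref{firstorder}.
\end{pf*}

\subsection{Effect of a single layer}
For a bounded open interval $J\subset\RR_+$, let $u_J[a,d]$ be the solution of \eqref{sys} on $J$ with $f=0$ and with zero state at the left endpoint of $J$. Given a layer and $\varepsilon>0$, put
\begin{align*}
\theta_\varepsilon(x,t)=\frac{k\cdot x}{\varepsilon}+\frac{\tau t}{\varepsilon^2}.
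\end{align*}

\begin{proposition}\label{prop:layer}
Let $a$ be $\bA$-valued and equal to $A$ on $\{\delta<\delta_1\}\times J$ for some $\delta_1>0$. Put $a_\varepsilon=a+s\chi(\delta/\varepsilon,\theta_\varepsilon)B$. Let $c_0,c_1\in C_c^\infty(\partial\Omega\times J;\RR^m)$, with $(\nu(y),k)$ admissible on the support of $c_1$. Then, as $\varepsilon\to0$,
\begin{align*}
u_J[a_\varepsilon,\,c_0+(\cos\theta_\varepsilon)c_1]\longrightarrow u_J[a,\,c_0+R(\nu)c_1]\quad\text{in }C(\overline J;L^2(\Omega)).
\end{align*}
\end{proposition}
\begin{pf*}{Proof}
For small $\varepsilon$, the coefficient $a_\varepsilon$ is $\bA$-valued. Denote the two solutions by $u_\varepsilon$ and $u$. Extend $c_1$ constantly along normals and cut it off, so that it is supported in a collar in which $\delta$ is smooth and $a=A$. Let
\begin{align*}
V(x,t,\zeta,\theta)=\big(W(\nabla\delta(x);\zeta,\theta)-R(\nabla\delta(x))\big)c_1(x,t).
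\end{align*}
A superscript $\varepsilon$ denotes evaluation at $\zeta=\delta/\varepsilon$, $\theta=\theta_\varepsilon$. On the support of $V^\varepsilon$ we have $a_\varepsilon=b^\varepsilon$. Taking $\nu=\nabla\delta(x)$ in $D$, we have $\nabla(V^\varepsilon)=(\varepsilon^{-1}DV+\nabla_xV)^\varepsilon$. In the next identity the terms of order $\varepsilon^{-2}$ cancel by \eqref{cell}:
\begin{align*}
\partial_tV^\varepsilon-\dv(a_\varepsilon\nabla V^\varepsilon)=g_\varepsilon-\dv G_\varepsilon,\qquad
g_\varepsilon=\big(V_t-\varepsilon^{-1}\dv_x(bDV)\big)^\varepsilon,\quad G_\varepsilon=(b\nabla_xV)^\varepsilon .
\end{align*}
By Lemma~\ref{lem:cell}, $|V^\varepsilon|+|G_\varepsilon|+\varepsilon|g_\varepsilon|\leq C\ee^{-\kappa\delta/\varepsilon}$. Hence $\|V^\varepsilon\|+\|G_\varepsilon\|+\|\delta g_\varepsilon\|\leq C\varepsilon^{1/2}$ uniformly in $t$.

The function $w=u_\varepsilon-u-V^\varepsilon$ has zero initial and boundary values, and
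\begin{align*}
w_t-\dv(a_\varepsilon\nabla w)+\big(h(u_\varepsilon)-h(u+V^\varepsilon)\big)
=\dv\big((a_\varepsilon-a)\nabla u+G_\varepsilon\big)-g_\varepsilon+h(u)-h(u+V^\varepsilon).
\end{align*}
The last term on the left has a nonnegative product with $w$. The functions $a_\varepsilon-a$ and $V^\varepsilon$ are uniformly bounded and tend to zero pointwise in $\Omega\times J$. By (A3) and dominated convergence, $(a_\varepsilon-a)\nabla u$ and $h(u)-h(u+V^\varepsilon)$ tend to zero in $L^2(\Omega\times J)$. The energy estimate of the appendix (Lemma~\ref{lem:energy}) gives $\sup_J\|w\|\to0$.
\end{pf*}

\subsection{Effect of nested layers}
Consider $N$ layers, with data $B_j,k_j,s_j$ and matrices $R_j$. For $\sigma\in\{-1,1\}^N$ put
\begin{align*}
\Pi_\sigma(\nu)=(I+\sigma_1R_1(\nu))\cdots(I+\sigma_NR_N(\nu)).
\end{align*}

\begin{proposition}\label{prop:nested}
Let $a^0\in C(\overline\Omega;\bA)$ equal $A$ near $\partial\Omega$, and let $s_j|B_j|\leq r$ for all $j$. Let $c_\sigma\in C_c^\infty(\partial\Omega\times J;\RR^m)$ satisfy $|c_\sigma|\leq r$, with all pairs $(\nu(y),k_j)$ admissible on their supports. Put $d^0=2^{-N}\sum_\sigma\Pi_\sigma(\nu)c_\sigma$. Then there are a continuous $\bA$-valued $a$, equal to $A$ near $\partial\Omega$, and $d\in C_c^\infty(\partial\Omega\times J)$ such that
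\begin{align*}
|a-a^0|\leq r,\qquad|d|\leq r,\qquad\sup_J\big\|u_J[a,d]-u_J[a^0,d^0]\big\|\leq1 .
\end{align*}
The difference $a-a^0$ is smooth, and it is time-independent if $\tau=0$.
\end{proposition}
\begin{pf*}{Proof}
Let $\theta_i$ be the phase of the $i$th layer at a scale $\varepsilon_i$ to be chosen. For $0\leq j\leq N$, define
\begin{align*}
d^j=\sum_\sigma\Big(\prod_{i\leq j}\frac{1+\sigma_i\cos\theta_i}{2}\Big)\frac{I+\sigma_{j+1}R_{j+1}}2\cdots\frac{I+\sigma_NR_N}2\,c_\sigma .
\end{align*}
Suppose that $\varepsilon_1,\dots,\varepsilon_{j-1}$ and $a^{j-1}$ have been chosen, with $a^{j-1}=A$ near $\partial\Omega$. We have $d^{j-1}=c_0+R_jc_1$ and $d^j=c_0+(\cos\theta_j)c_1$, with the same smooth $c_0,c_1$, which do not depend on $\varepsilon_j$. Let $a^j$ be obtained by adding the $j$th layer to $a^{j-1}$. By Proposition~\ref{prop:layer}, for small $\varepsilon_j$ the solutions $u_J[a^j,d^j]$ and $u_J[a^{j-1},d^{j-1}]$ differ by at most $1/N$. For small $\varepsilon_j$ the new layer is also disjoint from the previous ones. Since $\rho$ vanishes near $0$, we again have $a^j=A$ near $\partial\Omega$.

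Take $a=a^N$ and $d=d^N$. At each point $d^N$ is a convex combination of the $c_\sigma$, so $|d|\leq r$.
\end{pf*}

\section{ISS Criteria for Parabolic Systems with Different Types of Variable Coefficients}\label{sec:criteria}
We isolate the weak consequence of ISS that is needed. A tensor $A\in\bA$ is called \emph{$\tau$-regular} if there are $r>0$, $M<\infty$ and a bounded open interval $J\subset\RR_+$ such that
\begin{align}\label{regular}
\sup_J\|u_J[a,d]\|\leq M\quad\text{for all }d\in C_c^\infty(\partial\Omega\times J)\text{ with }|d|\leq r,
\end{align}
for every coefficient $a$ in the following class:
\begin{itemize}
\item for $\tau=1$, all $a\in C^\infty(\overline\Omega\times\overline J;\bA)$ with $|a-a^0|\leq r$, where $a^0\equiv A$;
\item for $\tau=0$, all $a\in C(\overline\Omega;\bA)$ that equal $A$ near $\partial\Omega$ and satisfy $|a-a^0|\leq r$, where $a^0\in C(\overline\Omega;\bA)$ is some fixed coefficient that equals $A$ near $\partial\Omega$.
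\end{itemize}
The case $\tau=0$ is used only for $n\geq2$.

Let $L$ be the linear span of $\bA-\bA$. We fix a countable dense set $\cF\subset\RR^n$ of frequencies such that, for almost every $y\in\partial\Omega$, all pairs $(\nu(y),k)$ with $k\in\cF$ are admissible. For $\tau=1$ we take $\cF=\mathbb Q^n$. For $\tau=0$ such a set exists, because the set $\{y:\nu(y)\in\RR k\}$ has positive measure for at most countably many lines $\RR k$.

\subsection{Construction of an invariant norm}
Given a basis of real row vectors, we call the set of complex matrices having all of them as left eigenvectors a \emph{diagonal algebra}. It is a closed commutative algebra that contains the inverses of its invertible elements. Its real elements are diagonalizable over $\RR$.

\begin{proposition}\label{prop:norm}
Let $A$ be $\tau$-regular. There is a dense subset $E_A$ of the unit sphere such that, for each $\nu\in E_A$, one diagonal algebra $\cD$ contains $X_B(\zeta)$ for all $B\in L$, $k\in\cF$ and $\zeta\geq0$.
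\end{proposition}
\begin{pf*}{Proof}
Choose a countable family of layers as follows. The tensor $B$ runs through a finite subset of $\bA-A$ that spans $L$, and $k$ runs through $\cF$. The function $\rho$ runs through a countable set that contains, for each rational $\zeta>0$, nonzero functions with supports shrinking to $\zeta$. Both values of $\omega$ are used, and $s$ runs through all numbers $1/j$ with $s|B|\leq\min\{r,\lambda/2\}$. List these layers in a sequence in which each occurs infinitely often. Using the first $N$ of them, define for row vectors $\mu$
\begin{align*}
\Phi_N(\nu,\mu)=2^{-N}\sum_\sigma|\mu\Pi_\sigma(\nu)|.
\end{align*}
We proceed in three steps.

(i) \emph{An integral bound.} Fix $\mu$ and a nonnegative $\vartheta\in C_c^\infty(J)$ with integral one. Let $z=\vartheta(t)z_0(x)$, where $z_0$ is smooth, is supported in a collar in which $a^0=A$, and equals $\delta\,(\mu A(\nabla\delta,\nabla\delta)^{-1})^\top$ near $\partial\Omega$. Let $d^0$ be as in Proposition~\ref{prop:nested}, and let $u=u_J[a^0,d^0]$. That proposition and \eqref{regular} give $\sup_J\|u\|\leq M+1$. Testing the equation with $z$ and integrating by parts, we obtain
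\begin{align*}
\int_J\int_{\partial\Omega}\vartheta\,\mu d^0\dd S\dd t=\int_J\int_\Omega\Big(h(u)\cdot z-u\cdot\big(z_t+\dv(A^\top\nabla z)\big)\Big)\dd x\dd t\leq C_\mu .
\end{align*}
Since $p\leq2$, the constant $C_\mu$ depends neither on $N$ nor on the $c_\sigma$. Let each $c_\sigma$ converge, almost everywhere on $\partial\Omega\times J$ and with $|c_\sigma|\leq r$, to a vector of length $r$ in the direction of $(\mu\Pi_\sigma)^\top$. This is possible because the supports only have to avoid a closed null set. We get
\begin{align}\label{integral}
\int_{\partial\Omega}\Phi_N(\nu(y),\mu)\dd S\leq C_\mu/r\quad\text{for all }N.
\end{align}

(ii) \emph{The norm.} The mean of $I\pm R$ over the sign is $I$. By convexity, inserting a factor $I\pm R$ with a new sign at any place in the product cannot decrease the mean of $|\mu\Pi_\sigma|$. In particular, $\Phi_N$ increases to a limit $\Phi(\nu,\mu)\geq|\mu|$. Apply \eqref{integral} and monotone convergence to the elements $\mu$ of a basis. It follows that $\Phi(\nu(y),\cdot)$ is finite, and hence a norm, for almost every $y$. Let $E_A$ consist of the normals at those of these points where all pairs $(\nu(y),k)$, $k\in\cF$, are admissible. The Gauss map of $\partial\Omega$ is continuous and onto, so $E_A$ is dense.

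Fix $\nu\in E_A$ and omit it from the notation. Let $R$ come from any layer of the family. The word $(R,R_1,\dots,R_N)$ is a subsequence of $(R_1,\dots,R_{N'})$ for large $N'$. Thus the mean of $\Phi_N(\mu\pm\mu R)$ over the sign is at most $\Phi(\mu)$. Letting $N\to\infty$ gives
\begin{align}\label{invariant}
\Phi(\mu+\mu R)+\Phi(\mu-\mu R)\leq2\Phi(\mu).
\end{align}

(iii) \emph{Common eigenvectors.} By the triangle inequality, \eqref{invariant} is an equality. Let $\mu$ be an extreme point of the unit ball of $\Phi$, and put $\mu_\pm=\mu\pm\mu R$. If one of $\mu_\pm$ is zero, then $\mu R\in\RR\mu$. Otherwise
\begin{align*}
\mu=\frac{\Phi(\mu_+)}2\frac{\mu_+}{\Phi(\mu_+)}+\frac{\Phi(\mu_-)}2\frac{\mu_-}{\Phi(\mu_-)}
\end{align*}
is a convex combination of unit vectors, and again $\mu R\in\RR\mu$. The extreme points span the space, so they contain a basis. Its diagonal algebra $\cD$ contains every $R$ of the family.

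By \eqref{firstorder} with both values of $\omega$, we get $\int\rho X_B\dd\zeta\in\cD$. Shrinking the support of $\rho$ and using continuity, we get $X_B(\zeta)\in\cD$ for all $\zeta\geq0$. This extends to all $B\in L$ by linearity.
\end{pf*}

\subsection{Simultaneous diagonalization}
The algebra $\cD$ may depend on $A$ and on $\nu$. We now remove this dependence.

\begin{proposition}\label{prop:algebra}
Suppose that the $\tau$-regular tensors have the same affine hull as $\bA$. Then $\bA$ is decoupled if $\tau=1$, and statically decoupled if $\tau=0$.
\end{proposition}
\begin{pf*}{Proof}
Assume first (A2b). Let $A$ be regular, $\nu\in E_A$ and $B\in L$.

If $\tau=0$, then $\Lambda=(|k-(k\cdot\nu)\nu|+\ii k\cdot\nu)I$, so $X_B(0)$ is a nonzero multiple of $A^{-1}B$. Hence $A^{-1}\bA\subset\cD$, and $\bA$ is statically decoupled.

If $\tau=1$, take $k=0$, so that $A\Lambda^2=\ii I$. Differentiating $X_B$ at $\zeta=0$ gives $A^{-1}B\Lambda^j\in\cD$ for all $j\geq1$. By the Cayley--Hamilton theorem, this holds for all integers $j$. So $A^{-1}B$ and $A^{-1}BA$ lie in $\cD$ and commute, that is, $BA^{-1}BA=B^2$. Take traces in an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_i>0$. Since $B$ is symmetric,
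\begin{align*}
0=2\sum_{i,j}B_{ij}^2\Big(\frac{\alpha_i}{\alpha_j}-1\Big)=\sum_{i,j}B_{ij}^2\frac{(\alpha_i-\alpha_j)^2}{\alpha_i\alpha_j}.
\end{align*}
Thus $[A,B]=0$, and every regular $A$ commutes with all of $\bA$. By the hypothesis, $\bA$ is a commuting family of symmetric matrices, so it is decoupled.

Assume now (A2a). Then $\bA\subset L$, and the regular tensors span $L$. There are three steps.

(i) \emph{One direction.} We claim that, for regular $A$ and $\nu\in E_A$,
\begin{align}\label{onedirection}
A(\nu,\nu)^{-1}B(\nu,\eta),\quad A(\nu,\nu)^{-1}A(\xi,\xi),\quad\tau A(\nu,\nu)^{-1}\ \in\ \cD\qquad(B\in L,\ \xi,\eta\in\RR^n).
\end{align}
Let $k\in\cF$. Since $A\in L$, we have $X_A(\zeta)=A(\nu,\nu)^{-1}P\ee^{-\zeta\Lambda}\in\cD$. As $P$ is invertible, both $A(\nu,\nu)^{-1}P$ and $\Lambda$ belong to $\cD$. The diagonal entries $\Lambda_j$ of $\Lambda$ have positive real part. It follows that
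\begin{align}\label{split}
H_1,H_2\text{ real and }H_1\Lambda-\ii H_2\in\cD\quad\Longrightarrow\quad H_1,H_2\in\cD .
\end{align}
Indeed, in the real basis that defines $\cD$, the real part of the $(i,j)$ entry is $(H_1)_{ij}\re\Lambda_j$.

Applying \eqref{split} to $X_B(0)$ gives the first inclusion in \eqref{onedirection} for $\eta=k$. The third is trivial if $\tau=0$, and follows from \eqref{quadratic} with $k=0$ if $\tau=1$. Then \eqref{quadratic} shows that $A(\nu,\nu)^{-1}(A(k,\nu)\Lambda-\ii A(k,k))\in\cD$, and \eqref{split} gives the second inclusion for $\xi=k$. Since $\cF$ is dense, the claim follows.

(ii) \emph{The symmetric parts.} Fix a regular $A$ and a unit vector $\nu_0$. Put $G=I$ if $\tau=1$, and $G=A(\nu_0,\nu_0)$ if $\tau=0$. Write $\widetilde B^{\alpha\beta}=G^{-1}B^{\alpha\beta}$. It suffices to show that all $\widetilde B^{\alpha\beta}$, $B\in L$, are simultaneously diagonalizable over $\RR$.

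For $\nu\in E_A$, \eqref{onedirection} gives $A(\nu,\nu)^{-1}G\in\cD$. Hence $\widetilde B(\nu,\eta)$ and $\widetilde A(\xi,\xi)$ lie in $\cD$. In particular, $\widetilde B(\nu,\eta)$ is diagonalizable over $\RR$ for $\nu\in E_A$. By density and homogeneity, for all $B,B'\in L$ and all vectors,
\begin{align}
[\widetilde B(\xi,\eta),\widetilde B'(\xi,\eta')]&=0,\label{comm1}\\
[\widetilde A(\xi',\xi'),\widetilde B(\xi,\eta)]&=0.\label{comm2}
\end{align}
Let $A'$ be another regular tensor, let $\nu$ be a unit vector, and put $Y=A'(\nu,\nu)^{-1}A'(\xi',\xi')$. By \eqref{onedirection} for $A'$ and the density of $E_{A'}$, the matrix $Y$ commutes with $A'(\nu,\nu)^{-1}B(\nu,\eta)$ for all $B\in L$ and all $\eta$. Therefore it commutes with
\begin{align*}
Z=\big(A'(\nu,\nu)^{-1}A(\nu,\nu)\big)^{-1}A'(\nu,\nu)^{-1}B(\nu,\eta)=\widetilde A(\nu,\nu)^{-1}\widetilde B(\nu,\eta).
\end{align*}
By \eqref{comm1}, $\widetilde A'(\nu,\nu)$ also commutes with $Z$. So $\widetilde A'(\xi',\xi')=\widetilde A'(\nu,\nu)Y$ commutes with $Z$. By \eqref{comm2}, it commutes with $\widetilde A(\nu,\nu)$ as well, and hence with $\widetilde B(\nu,\eta)$. Since the regular tensors span $L$, \eqref{comm2} holds with any element of $L$ in place of $A$.

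(iii) \emph{The antisymmetric parts.} For $B,B'\in L$, consider the multilinear map
\begin{align*}
\mathcal T(\xi,\eta,\xi',\eta')=[\widetilde B(\xi,\eta),\widetilde B'(\xi',\eta')].
\end{align*}
By step (ii), it vanishes when $\xi=\eta$, when $\xi'=\eta'$, and when $\xi=\xi'$. The three corresponding transpositions generate the symmetric group, so $\mathcal T$ is alternating.

Let $X=\widetilde B(\nu,\eta)$ with $\nu\in E_A$, and let $X'=\widetilde B'(\xi',\eta')$. Exchanging the two middle arguments gives
\begin{align*}
[X,X']=-[\widetilde B(\nu,\xi'),\widetilde B'(\eta,\eta')].
\end{align*}
The matrix $X$ commutes with $\widetilde B(\nu,\xi')$ by \eqref{comm1}, and with $\widetilde B'(\eta,\eta')$ because $\mathcal T(\nu,\eta,\eta,\eta')=0$. Hence $[X,[X,X']]=0$. As $X$ is diagonalizable, so is the map $[X,\cdot]$, and therefore $[X,X']=0$.

The matrices $\widetilde B(\nu,\eta)$ with $B\in L$, $\nu\in E_A$ and $\eta\in\RR^n$ thus commute, and each is diagonalizable over $\RR$. They have a common real eigenbasis. Since $E_A$ spans $\RR^n$, their span contains all $\widetilde B^{\alpha\beta}$.
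\end{pf*}

\subsection{Proofs of the main results}
\begin{pf*}{Proof of Theorem \ref{th:fail}}
By Proposition~\ref{prop:algebra}, the $1$-regular tensors lie in a proper, possibly empty, affine subspace of the affine hull of $\bA$. As $\bA$ is convex, the other tensors are dense in $\bA$. Choose such tensors $A_j$ with $|A_j-A_\infty|\leq r/(2j)$. Choose also times $0=t_1<t_2<\cdots$ tending to $T_*$, and put $J_j=(t_j,t_{j+1})$.

Suppose that $a$, $d$ and the solution $u$ are defined up to time $t_j$. Since $A_j$ is not $1$-regular, there are a smooth $\bA$-valued $a_j$, an input $d_j\in C_c^\infty(\partial\Omega\times J_j)$ and a time $t_j'\in J_j$ such that
\begin{align*}
|a_j-A_j|\leq\frac r{2j},\qquad|d_j|\leq\frac r{2j},\qquad\|u_{J_j}[a_j,d_j](\cdot,t_j')\|\geq j+\|u(\cdot,t_j)\|.
\end{align*}
Let $\vartheta_j\in C_c^\infty(J_j;[0,1])$ equal one on an interval that contains $t_j'$ and the time support of $d_j$. On $[t_j,t_{j+1}]$ put $d=d_j$ and $a=A_\infty+\vartheta_j(a_j-A_\infty)$. A solution with zero initial state vanishes until the input is switched on. Hence $u_{J_j}[a,d]$ and $u_{J_j}[a_j,d_j]$ agree at $t_j'$. By Lemma~\ref{lem:energy}, $\|u-u_{J_j}[a,d]\|\leq\|u(\cdot,t_j)\|$ on $J_j$. Thus $\|u(\cdot,t_j')\|\geq j$. The resulting $a$ and $d$ are smooth, and $|a-A_\infty|$ and $|d|$ are at most $r/j$ on $J_j$.
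\end{pf*}

\begin{pf*}{Proof of Theorem \ref{th:main}}
Clearly (ii) implies (i). Theorem~\ref{th:fail} with $T_*=\infty$ shows that (i) implies (iv).

Assume (iv). The diagonal entries of $SA(\xi,\xi)S^{-1}$ are real eigenvalues of $A(\xi,\xi)$, so they are at least $\lambda|\xi|^2$. When $h=f=0$, each component of $Su$ therefore solves a scalar uniformly parabolic equation in divergence form. The weak maximum principle gives (iii) with $|u|_*=\max_i|(Su)_i|$.

Assume (iii). Let $v$ solve \eqref{sys} with $h=f=\phi=0$ and boundary value $d$. Then $|v|\leq C\|d\|_{L^\infty(\Sigma_T)}$ in $Q_T$. The function $w=u-v$ vanishes on the boundary, starts from $\phi$, and satisfies
\begin{align*}
w_t-\dv(a\nabla w)+h(u)-h(v)=f-h(v).
\end{align*}
By (A1) and (A3), $\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\lambda_1\|w\|^2\leq\|f-h(v)\|\|w\|$. Hence
\begin{align*}
\|w(\cdot,T)\|\leq\ee^{-\lambda_1T}\|\phi\|+\lambda_1^{-1}\|f-h(v)\|_{L^\infty(0,T;L^2)}.
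\end{align*}
Together with the bounds on $v$ and $h$, this gives (ii).
\end{pf*}

\begin{pf*}{Proof of Theorem \ref{th:lti}}
Again (ii) implies (i).

Assume (i), and fix $A\in\bA$ and $J=(0,1)$. The space $\mathcal X=\{a\in C(\overline\Omega;\bA):a=A\text{ on }\partial\Omega\}$ is complete in the uniform metric. For $M\in\mathbb N$, let $\mathcal X_M$ consist of those $a\in\mathcal X$ for which \eqref{regular} holds with $r=1$. For fixed $d$, the solution depends continuously on $a$ by Lemma~\ref{lem:energy}, so $\mathcal X_M$ is closed. By (i), these sets cover $\mathcal X$. By Baire's theorem, one of them contains a ball. Coefficients equal to $A$ near $\partial\Omega$ are dense in $\mathcal X$, so we may take the centre $a^0$ of the ball to be one of them. Thus every $A\in\bA$ is $0$-regular, and Proposition~\ref{prop:algebra} gives (iv).

Assume (iv). Multiplying the steady equation by $S_1$ gives a scalar equation for each component of $Sv$. Its symbol is a diagonal entry of the invertible matrix $S_1A(\xi,\xi)S^{-1}$. This entry does not vanish on the compact connected set $\bA\times\{|\xi|=1\}$. Up to sign, the scalar equation is therefore uniformly elliptic, and (iii) follows with $|v|_*=\max_i|(Sv)_i|$.

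Assume (iii). Let $\mathscr A=-\dv(a\nabla\,\cdot)$ with zero boundary values. The standard estimates for coercive forms give, with constants depending only on $\bA$ and $\Omega$,
\begin{align*}
\|\ee^{-t\mathscr A}\|_{L^2\to L^2}\leq\ee^{-\lambda_1t},\qquad\|\mathscr A\ee^{-t\mathscr A}\|_{L^2\to L^2}\leq Ct^{-1},\qquad\|\ee^{-t\mathscr A}\|_{H^{-1}\to L^2}\leq Ct^{-1/2}.
\end{align*}
Let $v$ be a bounded steady state and let $0<t\leq1$. Take a cutoff $\varrho$ that vanishes for $\delta<\sqrt t$, equals one for $\delta>2\sqrt t$, and satisfies $|\nabla\varrho|\leq t^{-1/2}$. Then $\|(1-\varrho)v\|\leq Ct^{1/4}\|v\|_{L^\infty}$. Testing the steady equation with $\varrho^2v$ gives
\begin{align*}
\|\mathscr A(\varrho v)\|_{H^{-1}}\leq C\|\nabla(\varrho v)\|\leq C\big\||v||\nabla\varrho|\big\|\leq Ct^{-1/4}\|v\|_{L^\infty}.
\end{align*}
Consequently $\|\mathscr A\ee^{-t\mathscr A}v\|\leq Ct^{-3/4}\|v\|_{L^\infty}$ for $t\leq1$, and $\|\mathscr A\ee^{-t\mathscr A}v\|\leq C\ee^{-\lambda_1t}\|v\|_{L^\infty}$ for $t\geq1$. These bounds are integrable in $t$.

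Now let $v(t)$ be the steady state with boundary value $d(\cdot,t)$. Duhamel's formula for $u-v$ and an integration by parts in time yield
\begin{align*}
u(T)=\ee^{-T\mathscr A}\phi+\int_0^T\Big(\mathscr A\ee^{-(T-t)\mathscr A}v(t)+\ee^{-(T-t)\mathscr A}f(t)\Big)\dd t .
\end{align*}
By (iii), $\|v(t)\|_{L^\infty}\leq C\|d\|_{L^\infty(\Sigma_T)}$, and (ii) follows.
\end{pf*}

\section{Illustrative Examples}\label{sec:examples}
(i) \emph{Complex diffusion.} For $u\in\mathbb C\simeq\RR^2$ and a fixed $\alpha\in\RR$, consider
\begin{align*}
u_t-(1+\ii\alpha)\dv(g(x,t)\nabla u)+u+u\ln(1+|u|^2)=f,\qquad1\leq g\leq2.
\end{align*}
Assumptions (A1), (A2a) and (A3) hold. For $\alpha=0$ this is a complex-valued version of the example in \cite{ZZ20b}, and it is ISS uniformly in $g$. For every $\alpha\neq0$ the diffusion matrix has non-real eigenvalues. By Theorem~\ref{th:fail}, some smooth $g$ tending uniformly to $1$ and some Dirichlet disturbance tending to $0$ produce an unbounded state, even when $n=1$.

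(ii) \emph{Cross-diffusion.} Fix $\alpha_1,\alpha_2\geq1$ and $0<\varepsilon<1$, and let
\begin{align*}
a(x,t)=\begin{pmatrix}\alpha_1&g(x,t)\\g(x,t)&\alpha_2\end{pmatrix},\qquad|g|\leq\varepsilon .
\end{align*}
Here (A2b) holds. By Theorem~\ref{th:main}, the system is ISS for every smooth $g(x,t)$ if and only if these matrices commute, that is, if and only if $\alpha_1=\alpha_2$. On the other hand, the family is always simultaneously diagonalizable by congruence. By Theorem~\ref{th:lti}, for $n\geq2$ the linear system is ISS uniformly over all time-independent $g$.

(iii) \emph{A Lam\'e system.} Let $m=n\geq2$ and
\begin{align*}
u_t=\dv(g(x)\nabla u)+\nabla(g(x)\dv u),\qquad1\leq g\leq2.
\end{align*}
Assumptions (A1) and (A2a) hold, and $A(\xi,\xi)=|\xi|^2I+\xi\xi^\top$ for $g=1$. Let $e_1,e_2$ be the first two coordinate vectors. Static decoupling would make all matrices $A(e_1,e_1)^{-1}A(\xi,\xi)$ commute, but those for $\xi=e_2$ and $\xi=e_1+e_2$ do not. By Theorem~\ref{th:lti}, there is a continuous $g$ for which this linear, time-invariant, self-adjoint and exponentially stable system is not ISS with respect to Dirichlet disturbances.

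\section{Concluding Remarks}\label{sec:conclusion}
For the systems covered by (A1)--(A3), the maximum principle-based approach of \cite{ZZ20a,ZZ20b} is complete. Whenever ISS with respect to Dirichlet disturbances holds for all smooth coefficients with values in a given set, this approach proves it, with a common gain. For all other such sets, an ISS theorem must restrict the way in which the coefficient varies, and closeness to a constant is not a sufficient restriction. The same alternative holds for linear time-invariant systems in dimension at least two, with the elliptic maximum principle in place of the parabolic one. Coefficient sets that violate (A2), and nonlinearities that grow faster than allowed in (A3), are not treated here.

\section{Appendix: Energy Estimate}
\begin{lemma}\label{lem:energy}
Let $a$ be measurable and $\bA$-valued, and let $J=(t_0,t_1)$. Suppose that $w\in L^2(J;H_0^1(\Omega))$ solves
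\begin{align*}
w_t-\dv(a\nabla w)+q=\dv G+g,
\end{align*}
where $q,G,g\in L^2(\Omega\times J)$ and $q\cdot w\geq0$. Then, with $C$ depending only on $\lambda$ and $\Omega$,
\begin{align*}
\sup_J\|w\|^2\leq\|w(\cdot,t_0)\|^2+C\int_J\big(\|G\|^2+\|\delta g\|^2\big)\dd t .
\end{align*}
\end{lemma}
\begin{pf*}{Proof}
Test the equation with $w$ and use Hardy's inequality $\|w/\delta\|\leq C\|\nabla w\|$, which holds in $H_0^1(\Omega)$. This gives $\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+\lambda\|\nabla w\|^2\leq C(\|G\|+\|\delta g\|)\|\nabla w\|$. Young's inequality and integration in time finish the proof.
\end{pf*}

\end{document}
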